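\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Kc}{K_{\mathrm{cutoff}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\normop}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1 \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{A Short Proof of the Discretization Error Bound\\ for State Space Model Neural Operators}
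\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neural operators are defined through integrals but evaluated through sums on a grid. For State Space Neural Operators (SS-NOs), Bendahi, Fradin, Peralez, Digne and Nadri bounded the resulting error when the hidden states lie in $H^s(\T^d)$, $s > d/2$, and the Fourier coefficients of the kernels either have a cutoff or decay at a polynomial rate $\alpha > d$. Their proof computes the $\ell^2$ norm of the aliasing error exactly and then estimates it one residue class at a time. In this paper, we give a short, self-contained proof that bounds the error at a single point instead. It rests on the Cauchy--Schwarz inequality and on the fact that two distinct frequencies that coincide on the grid cannot both be small. We recover the theorem under both hypotheses, at every resolution, with the same dependence on the weights, the depth and the cutoff. The argument also gives the bound in the maximum norm, and it lowers the exponent in the polynomial case from $\max\{d/2 - s,\, d - \alpha\}$ to $\max\{d/2 - s,\, d/2 - \alpha\}$.
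\end{abstract}

\section{Introduction}

Neural operators~\citep{kovachki2023} learn maps between function spaces, such as the solution map of a partial differential equation. In Fourier Neural Operators (FNOs)~\citep{li2021} and State Space Neural Operators (SS-NOs)~\citep{koren2025}, every layer contains a convolution, which an implementation replaces by an average over $N^d$ grid points. The error caused by this replacement was bounded for FNOs by \citet{lanthaler2025} and for SS-NOs by \citet[Theorem~4.1]{bendahi2026}. The proof of the latter theorem runs through the six lemmas of their Appendix~E and several auxiliary results, and most of it is spent on the $\ell^2$ norm of the error of one convolution.

We show that this norm never needs to be computed. Our contributions are the following:
\begin{itemize}
    \setlength{\itemsep}{0pt}
    \item \emph{A simpler proof.} We bound the error of one convolution pointwise, by summing one elementary inequality (Lemma~\ref{lem:quadrature}). The theorem then follows from a Lipschitz recursion. Section~\ref{sec:error} and Appendix~\ref{app:proofs} contain the entire proof, which uses nothing beyond absolutely convergent Fourier series.
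    \item \emph{A stronger conclusion.} The same proof controls the largest error on the grid, at the rate $N^{-\min\{s,\alpha\}}$ for hidden states in $H^s$ and kernel coefficients decaying like $\norm{\xi}^{-\alpha}$. This rate is optimal over the class of all such kernels.
\end{itemize}

\section{Related Work}

Our argument combines the usual layer-by-layer analysis of neural operators with classical tools from numerical integration. We indicate below where each ingredient comes from.

\paragraph{Fourier Neural Operators}
\citet{lanthaler2025} proved the rate $N^{-s}$, in root mean square on the grid, for FNOs, whose kernels are band-limited. They separate the error created in a layer from the error it inherits, and estimate aliased Fourier coefficients by Cauchy--Schwarz. We use both ideas. \citet[Appendix~B]{badolia2026} apply the same aliasing estimate to get a maximum-norm bound for another architecture that retains finitely many modes. A kernel with infinitely many modes adds a second source of error, since the kernel is aliased as well.

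\paragraph{State Space Models and SS-NO}
SS-NOs~\citep{koren2025} build their kernels from the damped oscillations of diagonal state space models~\citep{gu2022}. The work closest to ours is that of \citet{bendahi2026}, which contains the theorem studied here and the only earlier proof of it that we know. That proof expresses the squared error of a convolution as a triple sum by discrete orthogonality, selects a central representative in each residue class modulo $N$, and estimates central and non-central terms separately for both the kernel and the state. Our proof has none of these steps. We keep their observation that a cutoff is a case of polynomial decay with $\alpha = d/2 + s$.

\paragraph{Quadrature and Product Estimates}
The error of an equal-weight lattice rule is classically written as a sum of Fourier coefficients over the dual lattice~\citep{dick2022}. \citet{dick2007} use such rules to obtain uniform error bounds for integral equations with convolution kernels in Korobov spaces. Sorting the terms of a product by which factor has the higher frequency is also classical, and underlies the proof that $H^s$ is an algebra for $s > d/2$; see \citet[Chapter~2]{bahouri2011}. Quoting the algebra property would not give the full theorem: polynomial decay only places the kernel in $H^r$ for $r < \alpha - d/2$, which just misses the exponent $d - \alpha$. We apply the sorting directly to the quadrature error.

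\section{Preliminaries}

This section fixes the setting, which is that of \citet{bendahi2026}.

\subsection{Definitions and Notation}

\paragraph{Notations.}
Let $\T^d := \R^d/\Z^d$, with coordinates in $[-\frac12,\frac12)^d$; the proof is the same for $[0,1)^d$. For an integer $N \ge 1$, the grid is the subgroup $\T^d_N := (\frac1N \Z^d)/\Z^d$. We write $\norm{\cdot}$ for the Euclidean norm and $\normop{\cdot}$ for the induced matrix norm. Grid norms are not normalized, so that
\begin{equation}\label{eq:two-infty}
    \norm{u}_{\ell^2} := \Big( \sum_{x \in \T^d_N} \norm{u(x)}^2 \Big)^{1/2} \le N^{d/2} \norm{u}_{\ell^\infty},
    \qquad \norm{u}_{\ell^\infty} := \max_{x \in \T^d_N} \norm{u(x)}.
\end{equation}
The Fourier coefficients of $v$ are $\widehat v(\xi) := \int_{\T^d} v(x) e^{-2i\pi \xi \cdot x}\, dx$, and $\norm{v}_{H^s}^2 := \sum_{\xi \in \Z^d} (1 + \norm{\xi}^2)^s \norm{\widehat v(\xi)}^2$. For a kernel we set $\normop{\widehat\cK}_\infty := \sup_\xi \normop{\widehat\cK(\xi)}$. Finally, let
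\[
    [\xi] := \max\{1, \norm{\xi}_\infty\}, \qquad Z_p := \sum_{\xi \in \Z^d} [\xi]^{-p}.
\]
The sum $Z_p$ is finite for $p > d$, because $O(n^{d-1})$ lattice points satisfy $\norm{\xi}_\infty = n$.

\begin{definition}[Neural Operator Layers]\label{def:layers}
Given a continuous function $v_0$ on $\T^d$, the hidden states $v_t \colon \T^d \to \C^{d_t}$ are the continuous functions
\[
    v_{t+1} = \cL_t v_t := \sigma_t( W_t v_t + \cK_t * v_t + b_t ), \qquad 0 \le t < T.
\]
Here $W_t$ is a matrix, $b_t$ is a vector, $\cK_t$ is a bounded matrix-valued kernel, and $(\cK * v)(x) := \int_{\T^d} \cK(x-y) v(y)\, dy$. The activation $\sigma_t$ acts pointwise and has Lipschitz constant $L_{\sigma_t} \le L_\sigma$.
\end{definition}

Real-valued networks are included, since taking a real part can be absorbed into $\sigma_t$. As in the original theorem, the pointwise lifting and projection networks are left out.

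\begin{definition}[SS-NO Kernel]\label{def:ssno}
The sum-form SS-NO kernel with $K$ modes is
\begin{equation}\label{eq:ssno}
    \cK_t(z) := \sum_{j=1}^d \sum_{k=1}^K c_{t,k,j}\, e^{-\rho_{t,k,j} |z_j| + i \omega_{t,k,j} z_j} \sum_{\pm} \mathbf{1}_{\{\pm z_j \ge 0\}}\, C_{t,\pm}^{(k)} \big( B_{t,\pm}^{(k)} \big)^\top,
\end{equation}
with $c_{t,k,j}, \omega_{t,k,j} \in \R$, $\rho_{t,k,j} \ge 0$, $C_{t,\pm}^{(k)} \in \R^{d_{t+1}}$ and $B_{t,\pm}^{(k)} \in \R^{d_t}$. Its size is measured by
\[
    C(\cK_t) := \max_{j,k}\, |c_{t,k,j}| \Big( \norm{C_{t,+}^{(k)}} \norm{B_{t,+}^{(k)}} + \norm{C_{t,-}^{(k)}} \norm{B_{t,-}^{(k)}} \Big).
\]
\end{definition}

\subsection{Point Values of the Kernel}\label{sec:values}

Each hypothesis of Theorem~\ref{thm:main} makes the Fourier coefficients of $\cK_t$ summable. The kernel then agrees almost everywhere with a continuous function, the sum of its Fourier series, and \emph{its point values are always those of this function}. \citet[Lemma~E.2]{bendahi2026} make the same identification when they evaluate the series on the grid. Without it the theorem is false; see Appendix~\ref{app:values}.

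\section{Discrete Framework}

On the grid, the convolution and the layer become
\[
    (\cK *_N u)(x) := \frac{1}{N^d} \sum_{y \in \T^d_N} \cK(x-y) u(y),
    \qquad
    \cL_t^N u := \sigma_t( W_t u + \cK_t *_N u + b_t ).
\]
The discrete states are $v_0^N := v_0$ and $v_{t+1}^N := \cL_t^N v_t^N$, and the discretization error is $\cE_t := v_t^N - v_t$. Functions on $\T^d$ are restricted to $\T^d_N$ without change of notation.

\subsection{Discretization Error}\label{sec:error}

We need two estimates. The first says how much a discrete layer can amplify an existing error, and holds because $\cK *_N u$ is a weighted average of translates of $u$.

\begin{lemma}[Stability of a Discrete Layer]\label{lem:stability}
Let $\kappa_t := N^{-d} \sum_{z \in \T^d_N} \normop{\cK_t(z)}$ and $A_t := L_{\sigma_t} ( \normop{W_t} + \kappa_t )$. For $p \in \{2, \infty\}$ and all grid functions $u, w$,
\[
    \norm{\cL_t^N u - \cL_t^N w}_{\ell^p} \le A_t \norm{u - w}_{\ell^p}.
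\]
For an SS-NO kernel, $\kappa_t \le K d\, C(\cK_t)$.
\end{lemma}

The second bounds the error that a layer creates. This error comes from pairs of distinct frequencies, one from the kernel and one from the state, that are congruent modulo $N$. In each pair, the larger frequency supplies the decay in $N$, and the smaller one can be summed freely over $\Z^d$.

\begin{lemma}[Pointwise Quadrature Error]\label{lem:quadrature}
Let $s > \frac d2$ and $\alpha > d$. Let $v \in H^s(\T^d)$ and $\cK$ be continuous, with $M_\alpha(\cK) := \sup_\xi\, [\xi]^\alpha \normop{\widehat\cK(\xi)} < \infty$. For all $N \ge 1$ and $x \in \T^d$,
\[
    \norm{(\cK *_N v)(x) - (\cK * v)(x)} \le C_{d,s,\alpha}\, M_\alpha(\cK)\, \norm{v}_{H^s}\, N^{-\min\{s,\alpha\}},
\]
where $C_{d,s,\alpha} := (2^s + 2^\alpha) Z_\alpha \sqrt{Z_{2s}}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. Together they give the main result.

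\begin{theorem}[Discretization Error of SS-NO]\label{thm:main}
Consider $T$ layers with SS-NO kernels, and suppose that $v_0, \ldots, v_{T-1} \in H^s(\T^d)$ for a real number $s > \frac d2$. Let $A := L_\sigma \max_{t<T} ( \normop{W_t} + K d\, C(\cK_t) )$. For every $N \ge 1$, the bound
\begin{equation}\label{eq:main}
    \norm{\cE_T}_{\ell^2} \le N^{d/2} \norm{\cE_T}_{\ell^\infty} \le N^\beta B\, \frac{A^T - 1}{A - 1}
\end{equation}
holds in each of the following cases, with the quotient read as $T$ if $A = 1$.
\begin{itemize}
    \item[\textup{(i)}] \textup{Frequency cutoff.} There is an integer $\Kc \ge 1$ such that $\widehat\cK_t(\xi) = 0$ for all $t$ whenever $\norm{\xi}_\infty \ge \Kc$. Here, with $C_{d,s} := C_{d,s,d/2+s}$,
    \[
        \beta := \frac d2 - s, \qquad B := L_\sigma C_{d,s}\, \Kc^{d/2+s} \max_{t<T} \normop{\widehat\cK_t}_\infty \norm{v_t}_{H^s}.
    \]
    \item[\textup{(ii)}] \textup{Polynomial decay.} There are $\alpha > d$ and $M \ge 0$ such that $\normop{\widehat\cK_t(\xi)} \le M (1 + \norm{\xi})^{-\alpha}$ for all $t$ and $\xi$. Here
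    \[
        \beta := \frac d2 - \min\{s, \alpha\}, \qquad B := L_\sigma C_{d,s,\alpha}\, M \max_{t<T} \norm{v_t}_{H^s}.
    \]
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), take $\alpha := \frac d2 + s > d$; then $\min\{s,\alpha\} = s$ and $M_\alpha(\cK_t) \le \Kc^\alpha \normop{\widehat\cK_t}_\infty$. In case (ii), $M_\alpha(\cK_t) \le M$. In both cases,
\[
    \norm{\cE_{t+1}}_{\ell^\infty}
    \le \norm{\cL_t^N v_t^N - \cL_t^N v_t}_{\ell^\infty} + \norm{\cL_t^N v_t - \cL_t v_t}_{\ell^\infty}
    \le A \norm{\cE_t}_{\ell^\infty} + B N^{\beta - d/2}.
\]
Here the first term is bounded by Lemma~\ref{lem:stability}. The second is at most $L_\sigma \norm{\cK_t *_N v_t - \cK_t * v_t}_{\ell^\infty}$, which is bounded by Lemma~\ref{lem:quadrature}. Since $\cE_0 = 0$, we get $\norm{\cE_T}_{\ell^\infty} \le B N^{\beta - d/2} (1 + A + \cdots + A^{T-1})$. Together with~\eqref{eq:two-infty}, this is~\eqref{eq:main}.
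\end{proof}

The $\ell^2$ bound in case (i) is Theorem~4.1 of \citet{bendahi2026}. Case (ii) implies the variant stated after that theorem, in which $M$ is absorbed into the constant and the exponent is $\max\{\frac d2 - s, d - \alpha\}$. Our exponent is never larger than this, and it is strictly smaller when $\alpha < s + \frac d2$.

\begin{remark}
We have not changed the hypotheses. The original bound also requires $v_t \in H^s$ for $B$ to be finite, and \citet{bendahi2026} discuss separately which activations guarantee this. A kernel with a jump, which~\eqref{eq:ssno} allows, satisfies neither (i) nor (ii), and is covered neither by their theorem nor by ours.
\end{remark}

\subsection{Input-to-State Stability}

The same two lemmas control the effect of noise in the input.

\begin{corollary}[Discretization Error with a Noisy Input]\label{cor:iss}
In the setting of Theorem~\ref{thm:main}, let $v^\delta$ be a grid function with $\norm{v^\delta - v_0}_{\ell^2} \le \delta$. Then
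\[
    \norm{\cL_{T-1}^N \circ \cdots \circ \cL_0^N (v^\delta) - v_T}_{\ell^2} \le \delta \prod_{t<T} A_t + N^\beta B\, \frac{A^T - 1}{A - 1}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:stability} with $p = 2$, the discrete output for $v^\delta$ is within $\delta \prod_t A_t$ of $v_T^N$. Add~\eqref{eq:main}.
\end{proof}

The mean $\kappa_t$ is at most the $\ell^2$ norm of the sampled kernel, so this implies the input-to-state stability bound of \citet[Theorem~4.5]{bendahi2026}.

\section{Conclusion}

The discretization error theorem for SS-NOs follows from a pointwise quadrature estimate and a Lipschitz recursion. Estimating the error at a single point removes the discrete Parseval computation and the analysis of residue classes, and it gives a stronger norm and a better exponent. The state space structure enters only through the size of the kernel, so the proof applies to other convolutional architectures as well (Appendix~\ref{app:other}).

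\appendix

\section{Proofs of the Two Lemmas}\label{app:proofs}

\subsection{Bound on the Inherited Error}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $h := u - w$. On the grid, $\cK_t *_N h = N^{-d} \sum_{z \in \T^d_N} \cK_t(z)\, h(\cdot - z)$, and translations preserve the $\ell^p$ norm. Hence
\[
    \norm{\cL_t^N u - \cL_t^N w}_{\ell^p} \le L_{\sigma_t} \norm{W_t h + \cK_t *_N h}_{\ell^p} \le L_{\sigma_t} ( \normop{W_t} + \kappa_t ) \norm{h}_{\ell^p}.
\]
Each of the $Kd$ terms indexed by $(j,k)$ in~\eqref{eq:ssno} has norm at most $C(\cK_t)$. So $\normop{\cK_t(z)} \le Kd\, C(\cK_t)$ for all $z$, and this bound passes to the continuous representative.
\end{proof}

\subsection{Bound on the Quadrature Error}

\begin{proof}[Proof of Lemma~\ref{lem:quadrature}]
All indices run over $\Z^d$. Put $M := M_\alpha(\cK)$, $g(\eta) := [\eta]^s \norm{\widehat v(\eta)}$ and $G := \sqrt{Z_{2s}}\, \norm{v}_{H^s}$. Since $\sum_\eta g(\eta)^2 \le \norm{v}_{H^s}^2$, the Cauchy--Schwarz inequality gives
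\begin{equation}\label{eq:cs}
    \sum_\eta [\eta]^{-s} g(\eta) \le G
    \qquad \text{and} \qquad
    \sum_m [m]^{-s} g(\xi + mN) \le G \quad \text{for every } \xi.
\end{equation}
In particular $\sum_\eta \norm{\widehat v(\eta)} \le G$. Also $\sum_\xi \normop{\widehat\cK(\xi)} \le M Z_\alpha$, so we may multiply the two Fourier series:
\[
    \cK(x-y) v(y) = \sum_{\xi, \eta} \widehat\cK(\xi)\, \widehat v(\eta)\, e^{2i\pi \xi \cdot x}\, e^{2i\pi (\eta - \xi) \cdot y}.
\]
Averaging over $y \in \T^d_N$ keeps exactly the terms with $\eta - \xi \in N\Z^d$, and integrating over $y \in \T^d$ keeps exactly those with $\eta = \xi$. Therefore
\begin{equation}\label{eq:alias}
    \norm{(\cK *_N v)(x) - (\cK * v)(x)} \le M \sum_{m \ne 0}\ \sum_{\eta - \xi = mN} [\xi]^{-\alpha} [\eta]^{-s} g(\eta).
\end{equation}
In every term, $[\xi] + [\eta] \ge \norm{\eta - \xi}_\infty = N[m]$. At least one of $[\xi]$ and $[\eta]$ is thus at least $N[m]/2$, which gives
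\begin{equation}\label{eq:split}
    [\xi]^{-\alpha} [\eta]^{-s} \le \Big( \frac 2N \Big)^{\alpha} [m]^{-\alpha} [\eta]^{-s} + \Big( \frac 2N \Big)^{s} [\xi]^{-\alpha} [m]^{-s}.
\end{equation}
Insert~\eqref{eq:split} into~\eqref{eq:alias}. Any two of $m, \xi, \eta$ determine the third, so the error is at most
\[
    M \Big( \frac 2N \Big)^{\alpha} \sum_m [m]^{-\alpha} \sum_\eta [\eta]^{-s} g(\eta)
    \;+\; M \Big( \frac 2N \Big)^{s} \sum_\xi [\xi]^{-\alpha} \sum_m [m]^{-s} g(\xi + mN).
\]
By~\eqref{eq:cs}, each double sum is at most $Z_\alpha G$. The total is at most $(2^\alpha + 2^s) M Z_\alpha G\, N^{-\min\{s,\alpha\}}$, which is the stated bound.
\end{proof}

\section{Examples}

The examples below are not used in the proof. Each has one scalar layer with $W_0 = 0$, $b_0 = 0$ and the identity as activation, so that $\cE_1 = \cK *_N v - \cK * v$.

\subsection{Sharpness of the Rate}

For $\cK = 1$ and $v(x) = \cos(2\pi N x_1)$, the error equals $1$ at every grid point, while $\norm{v}_{H^s} \asymp N^s$. Thus the exponent $s$ in Lemma~\ref{lem:quadrature} cannot be raised.

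For $v = 1$, the error at every grid point is $\sum_{m \ne 0} \widehat\cK(mN)$. If $\widehat\cK(\xi) = [\xi]^{-\alpha}$, this equals $(Z_\alpha - 1) N^{-\alpha}$, so the exponent $\alpha$ cannot be raised either. An SS-NO example with $d = 1$ and $\alpha = 2$ is $\cK(z) = e^{-|z|}$ on $[-\frac12, \frac12)$, for which
\[
    \widehat\cK(n) = \frac{2 \big( 1 - (-1)^n e^{-1/2} \big)}{1 + 4\pi^2 n^2} \asymp [n]^{-2}.
\]
Here $\norm{\cE_1}_{\ell^2} \asymp N^{-3/2}$. This matches Theorem~\ref{thm:main}(ii) for $s \ge 2$, whereas the exponent $d - \alpha$ gives only $O(N^{-1})$.

\subsection{Necessity of the Convention on Point Values}\label{app:values}

In~\eqref{eq:ssno}, take $d = K = 1$, $\rho = \omega = 0$ and $c = C_\pm = B_\pm = 1$. The formula gives $1$ for $z \ne 0$, so the cutoff hypothesis holds with $\Kc = 1$. At $z = 0$ both indicators equal $1$, and the formula gives $2$. If that value were sampled, the input $v = 1$ would have error $1/N$ at every grid point. Then $\norm{\cE_1}_{\ell^2} = N^{-1/2}$, which is not $O(N^{1/2 - s})$ for any $s > 1$. The convention of Section~\ref{sec:values} is therefore needed in any proof of the theorem.

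\section{Results for Other Kernels}\label{app:other}

Formula~\eqref{eq:ssno} was used only to bound $\kappa_t$. Theorem~\ref{thm:main} therefore holds for all continuous kernels satisfying (i) or (ii), including FNO kernels, with $A := \max_t A_t$.

For product-form SS-NO kernels, the sum over $j$ in~\eqref{eq:ssno} is replaced by a product. Each factor has norm at most $K\, C(\cK_t)$, so the theorem holds with $(K\, C(\cK_t))^d$ in place of $Kd\, C(\cK_t)$. \citet[Appendix~H]{bendahi2026} state this variant without proof and with the power $d/2$. We do not claim that power. It cannot bound $\kappa_t$ in general, since multiplying every $c_{t,k,j}$ by $\lambda > 0$ multiplies $C(\cK_t)$ by $\lambda$ and $\kappa_t$ by $\lambda^d$.

\end{document}
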